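# Pure Equilibria in Local Aggregative Games: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

Garg and Jaakkola state that a local aggregative game with $n$ players, at most $m$ actions each, convex payoffs and Lipschitz constant $\Delta$ has a pure strategy $10\Delta\sqrt{\ln(8mn)}$-Nash equilibrium. We show that this statement is false as written, so it cannot be proved at full strength. Even with two actions, the sum aggregator and affine payoffs, every profile may leave some player an incentive of order $\Delta\sqrt n$ to deviate. We then prove the stated bound, constant included, when convexity and the Lipschitz constant refer to the Euclidean geometry of the action profile, which is the hypothesis that the original argument needs. The proof takes about a page and quotes no concentration inequality. It also gives a bound under the original hypotheses. For binary actions, the Euclidean bound is optimal up to a constant, and the second bound is optimal in the worst case up to a factor $O(\sqrt{\ln n})$.

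## 1 Introduction

Every finite game has a mixed equilibrium [2]. Kalai [3] observed that in a large game, a profile drawn from such an equilibrium is often close to being an equilibrium itself. Azrieli and Shmaya [4] made this quantitative. If no single opponent can change a payoff by more than $\Delta$, there is a pure $\epsilon$-equilibrium with $\epsilon=\Delta\sqrt{8n\ln(2mn)}$. They also showed that the factor $\sqrt n$ is necessary for general games.

The main existence theorem of [1] asserts that this factor disappears when each payoff is a convex function of an aggregate of the neighbors' actions in a digraph. Its proof applies Talagrand's inequality [5], moves from the median to the mean, and takes a union bound. However, the inequality is used with the $\ell^1$ metric, for which it does not hold.

In this work, we first show that the theorem itself fails, using an anti-coordination game on a random tournament. We then prove a single existence theorem that repairs it in three ways. One may keep the conclusion and correct the hypothesis, keep the hypothesis and correct the conclusion, or bound the range of the payoffs in the submodular variant.

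Our proof uses Marton's sequential coupling and her idea of conditioning on a bad event [6]. The shortest earlier route to the repaired theorem that we know combines [4] with the transportation inequality of Marton and Samson [6; 7]. As presented in [8; 9], this route establishes a sharp entropy estimate for one coordinate, extends it to products, and passes to tail bounds through the variational formula for entropy. We replace the sharp estimate by two classical one-line inequalities for the Hellinger distance, and apply the coupling directly to the payoffs. Since this distance is symmetric, one calculation controls deviations in both directions. Medians, convex distances and moment generating functions are not needed, and the only substantial result we quote is Nash's theorem. The cost is a factor $\sqrt2$, which still leaves us below the constant in [1].

## 2 Setting

Player $i\in[n]$ has a finite action set $A_i$ with $|A_i|\le m$, and $A=\prod_iA_i$ is the set of profiles. The players are the vertices of a connected loopless digraph $G$. We write $N(i)$ for the in-neighbors of $i$, and put $d_i=|N(i)|$ and $d=\max_i d_i$. Given an aggregator $f$, the payoff to $i$ for playing $h$ against the profile $a$ is

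$$U_{i,h}(a)\triangleq u_i\big(h,f(a_{N(i)})\big).$$

This does not depend on $a_i$. A profile $a$ is a *pure strategy $\epsilon$-Nash equilibrium* ($\epsilon$-PSNE) if $U_{i,h}(a)-U_{i,a_i}(a)\le\epsilon$ for all $i$ and $h\in A_i$. The Lipschitz constant $\delta(G)$ is the largest change in any $U_{i,h}$ caused by altering one coordinate. The statement at issue is the following.

**Claim ([1, Theorem 1]).** If each $u_i(h,\cdot)$ is convex and Lipschitz, and $\delta(G)\le\Delta$, then the game has a $10\Delta\sqrt{\ln(8mn)}$-PSNE.

We will measure sensitivity differently. Call $F:A\to\mathbb R$ *$L$-controlled* if for each $a\in A$ there are weights $c_1(a),\dots,c_n(a)\ge0$ such that

$$\sum_j c_j(a)^2\le L^2\qquad\text{and}\qquad F(a)-F(b)\le\sum_j c_j(a)\,1\{a_j\ne b_j\}\quad\text{for all }b\in A. \tag{1}$$

This condition originates in Talagrand's work [5], and is condition $(\mathcal C_{L^2})$ of [9]. A game is $L$-controlled if every $U_{i,h}$ is.

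Section 3 states the results and explains the ideas behind them. Complete proofs appear in the Supplementary (Section 4).

## 3 Theoretical foundations

We begin with the counterexample. Recall that a tournament has exactly one directed edge between any two vertices. Each player will earn one unit for every neighbor whose action differs from her own.

**Theorem 1.** Let $n\ge324$, and let $G$ be a uniformly random tournament on $[n]$. Take $A_i=\{0,1\}$, the sum aggregator, and payoffs $u_i(0,z)=z$ and $u_i(1,z)=d_i-z$. Then $\delta(G)=1$, and with probability at least $1-0.996^n$ the game has no $(\sqrt n/36-1/2)$-PSNE.

*Proof.* (Sketch.) In a tournament, the gains from switching sum to at least $-n/2$. If none of them is large and positive, they must therefore be small in absolute value on average. For a fixed profile, this is unlikely enough to survive a union bound over all $2^n$ profiles. $\square$

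These payoffs are affine and $1$-Lipschitz in the aggregate, and $\sqrt n/36-1/2>10\sqrt{\ln(16n)}$ for $n\ge3\cdot10^6$. **Hence the Claim is false.** Adding $z$ to both payoffs preserves all incentives and gives the non-negative monotone modular payoffs $2z$ and $d_i$, with $\delta(G)=2$. So the submodular version in [1] fails as well.

The faulty step is the lemma in [1, Section 7.1], which asserts dimension-free concentration for convex functions that are $1$-Lipschitz in $\ell^1$. The sum of $n$ fair bits is such a function, and it fluctuates on the scale $\sqrt n$. The valid inequality requires the Euclidean norm.

Theorem 1 is modeled on the lower bound of [4, Theorem 2.8], in which each player observes her own randomly signed sum of actions. The tournament lets us use one unweighted sum for everyone. Up to reversal of the edges, the exact equilibria of our game are the majority 2-colorings of [10].

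We now turn to what is true. The probabilistic ingredient says that conditioning on an event that is not too rare cannot move the mean of a controlled function very far.

**Lemma 2.** Let $\mu$ be a product distribution on $A$, let $\mu(B)>0$, and let $F$ be $L$-controlled. Then

$$\big|\mathbb E_\mu[F\mid B]-\mathbb E_\mu F\big|\le2L\sqrt{\ln(1/\mu(B))}.$$

The inequality is known, with $\sqrt2$ in place of $2$ (see [9, (5)]). We give a short direct proof.

**Theorem 3.** Every $L$-controlled game has a $4L\sqrt{\ln(mn)}$-PSNE.

*Proof.* (Sketch.) Otherwise, under a mixed equilibrium, some fixed switch from a supported action gains more than this amount with probability at least $1/(mn)$. Its expected gain is at most zero, so conditioning on this event contradicts Lemma 2. $\square$

The three repairs correspond to three choices of weights in (1).

**Corollary 4.** Consider a local aggregative game.

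(a) Suppose each $A_j$ lies in the unit ball of a Euclidean space, and each $U_{i,h}$ extends to a convex function on $\prod_j\operatorname{conv}(A_j)$ that is $\Delta$-Lipschitz in the Euclidean norm. Then there is an $8\Delta\sqrt{\ln(mn)}$-PSNE, and in particular a $10\Delta\sqrt{\ln(8mn)}$-PSNE.

(b) If $\delta(G)\le\Delta$, there is a $4\Delta\sqrt{d\ln(mn)}$-PSNE.

(c) If $A=\{0,1\}^n$, $\delta(G)\le\Delta$, and each $U_{i,h}$ is monotone submodular with values in $[0,M]$, there is a $4\sqrt{\Delta M\ln(2n)}$-PSNE.

Part (a) covers actions encoded as $0/1$, as $\pm1$, or as standard basis vectors. Part (b) is, up to the constant, the bound of [4] with the in-degree in place of $n$. It needs no convexity, and Theorem 1 shows that convexity cannot remove the factor $\sqrt d$. In part (c), the scale $\sqrt M$ agrees with the concentration inequality of Balcan and Harvey [12]. This scale is lost in [1, Section 7.1.1] when the level in that inequality is set to $1$.

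The degree requirement for the averaging aggregator also changes. Suppose actions are binary, payoffs are $1$-Lipschitz in the fraction of neighbors playing $1$, and all in-degrees are at least $k$. Weights $1/d_i$ on $N(i)$ give $L=1/\sqrt k$, so $k\ge16\ln(2n)/\epsilon^2$ guarantees an $\epsilon$-PSNE. The condition $k=\Omega(\sqrt{\ln n}/\epsilon)$ of [1] does not. Indeed, a random tournament has $k\ge n/3$ with probability tending to one. Dividing the payoffs of player $i$ in Theorem 1 by $d_i$ then gives a game with no $\epsilon$-PSNE for an $\epsilon$ of order $1/\sqrt n$.

Finally, one may ask whether the remaining logarithm is needed. It is, both in Theorem 3 and in Corollary 4(a).

**Theorem 5.** For infinitely many $n$, there is a $1$-controlled game with two actions per player, the sum aggregator and affine payoffs that has no $\frac18\sqrt{\ln n}$-PSNE. It satisfies the hypothesis of Corollary 4(a) with $\Delta=1$.

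*Proof.* (Sketch.) Among $2k$ players with two actions, some $k$ must agree. We assign observers to every $k$-subset, and let them penalize agreement. $\square$

Attaching new vertices to every subset of a given size is a familiar device, used for instance by Thomassen [11] to build digraphs without even cycles.

## Conclusion

Convexity in a local aggregate does not by itself give pure equilibria with error $O(\Delta\sqrt{\ln(mn)})$. Such a guarantee holds when the Euclidean norm of the influences on each payoff is at most $\Delta$, and fails when only the largest single influence is bounded. With this correction, the existence theorem follows from Nash's theorem, one coupling and the Cauchy–Schwarz inequality, and its dependence on $n$ is optimal.

## 4 Supplementary

### 4.1 The counterexample

**Proof of Theorem 1.** Changing one action moves each aggregate by at most $1$, so $\delta(G)=1$. Put $\epsilon=\sqrt n/36-1/2\ge0$ and $t=2\epsilon+1/2$, so that $1+2t=\sqrt n/9$.

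Fix a profile $a$, and write $x_j=2a_j-1$ and $s_i=\sum_{j\in N(i)}x_j$. Player $i$ earns $(d_i-x_is_i)/2$, so she gains $x_is_i$ by switching. Since every pair of players spans exactly one edge,

$$\sum_i x_is_i=\sum_{i<j}x_ix_j=\frac{(\sum_ix_i)^2-n}{2}\ge-\frac n2.$$

If $a$ is an $\epsilon$-PSNE, then $x_is_i\le\epsilon$, and hence $|s_i|\le2\epsilon-x_is_i$, for every $i$. Summing gives $\|s\|_1\le tn$.

We bound the probability of this event. At stage $i=1,\dots,n$, reveal the edges between $i$ and the vertices $j>i$. The earlier stages determine $s_1,\dots,s_{i-1}$. Given these stages, $s_i$ is an integer translate of a $\mathrm{Binomial}(n-i,1/2)$ variable.

A $\mathrm{Binomial}(r,1/2)$ variable takes any one value with probability at most $(r+1)^{-1/2}$. Indeed, its largest atom is $\prod_{l=1}^{\lceil r/2\rceil}\frac{2l-1}{2l}$, and $\big(\frac{2l-1}{2l}\big)^2\le\frac{2l-1}{2l+1}$. Thus, for every $z\in\mathbb Z^n$,

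$$P(s=z)\le(n!)^{-1/2}\le(e/n)^{n/2}.$$

The number of $z\in\mathbb Z^n$ with $\|z\|_1\le tn$ is at most

$$\sum_{z\in\mathbb Z^n}e^{\,n-\|z\|_1/t}=e^n\Big(1+\frac{2}{e^{1/t}-1}\Big)^n\le e^n(1+2t)^n=\Big(\frac{e\sqrt n}{9}\Big)^n.$$

Summing over the $2^n$ profiles, an $\epsilon$-PSNE exists with probability at most $(2e^{3/2}/9)^n<0.996^n$. $\square$

### 4.2 Existence of $\epsilon$-PSNE

**Proof of Lemma 2.** Let $\nu=\mu(\cdot\mid B)$. We generate $X\sim\mu$ and $Y\sim\nu$ together, one coordinate at a time. At step $j$, let $p_j=\mu_j$, and let $q_j$ be the law under $\nu$ of coordinate $j$ given that the earlier coordinates equal $Y_{<j}$. Given the past, draw $X_j\sim p_j$ and $Y_j\sim q_j$ so that, for each $s\in A_j$, both equal $s$ with probability $\min\{p_j(s),q_j(s)\}$. The leftover mass is matched arbitrarily.

Since $2-2\sqrt z\le-\ln z$, the total squared Hellinger distance satisfies

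$$\begin{aligned}
H\triangleq\mathbb E\sum_{j,s}\Big(\sqrt{p_j(s)}-\sqrt{q_j(s)}\Big)^2
&=\mathbb E\sum_j\bigg(2-2\sqrt{\frac{p_j(Y_j)}{q_j(Y_j)}}\bigg)\\
&\le\mathbb E\ln\frac{\nu(Y)}{\mu(Y)}=\ln\frac1{\mu(B)}.
\end{aligned}\tag{2}$$

Given the past, the event $X_j=s\ne Y_j$ has probability

$$\big(p_j(s)-q_j(s)\big)_+\le2\sqrt{p_j(s)}\,\Big|\sqrt{p_j(s)}-\sqrt{q_j(s)}\Big|. \tag{3}$$

By construction, given the first $j$ steps, the law of $X$ depends only on $X_{\le j}$ and the law of $Y$ only on $Y_{\le j}$. So the conditional mean of $c_j(X)$ given these steps is a function $w_j(X_{\le j})$. By Jensen's inequality and (1),

$$\mathbb E\sum_{j,s}w_j(X_{<j},s)^2\,p_j(s)=\mathbb E\sum_jw_j(X_{\le j})^2\le L^2.$$

Using (1), then (3), then Cauchy–Schwarz, we obtain

$$\begin{aligned}
\mathbb E[F(X)-F(Y)]&\le\mathbb E\sum_jw_j(X_{\le j})\,1\{X_j\ne Y_j\}\\
&\le2\,\mathbb E\sum_{j,s}w_j(X_{<j},s)\sqrt{p_j(s)}\,\Big|\sqrt{p_j(s)}-\sqrt{q_j(s)}\Big|\;\le\;2L\sqrt H.
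\end{aligned}$$

Everything after (2) remains valid when $(X,p)$ and $(Y,q)$ are exchanged, and $H$ is unchanged by this exchange. Hence $|\mathbb EF(X)-\mathbb EF(Y)|\le2L\sqrt H$, and (2) completes the proof. $\square$

**Proof of Theorem 3.** By Nash's theorem [2], there is a product distribution $\mu$ on $A$ such that

$$\mathbb E_\mu[U_{i,h'}-U_{i,h}]\le0\qquad\text{whenever }\mu_i(h)>0\text{ and }h'\in A_i.$$

Put $\epsilon=4L\sqrt{\ln(mn)}$. For each such triple $(i,h,h')$, the event $B_{ihh'}=\{U_{i,h'}-U_{i,h}>\epsilon\}$ is independent of $a_i$. If there is no $\epsilon$-PSNE, the events $\{a_i=h\}\cap B_{ihh'}$ cover the support of $\mu$, so

$$1\le\sum_{i,h,h'}\mu_i(h)\,\mu(B_{ihh'})\le mn\max_{i,h,h'}\mu(B_{ihh'}).$$

Choose $B=B_{ihh'}$ with $\mu(B)\ge1/(mn)$. Lemma 2, applied to $U_{i,h'}$ and to $U_{i,h}$, gives

$$\epsilon<\mathbb E_\mu[U_{i,h'}-U_{i,h}\mid B]\le\mathbb E_\mu[U_{i,h'}-U_{i,h}]+4L\sqrt{\ln(mn)}\le\epsilon,$$

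a contradiction. $\square$

**Proof of Corollary 4.** In each case, we verify (1) for $F=U_{i,h}$ and apply Theorem 3.

(a) Let $K=\prod_j\operatorname{conv}(A_j)$. The function $z\mapsto\min_{y\in K}\{F(y)+\Delta\|z-y\|_2\}$ is a convex $\Delta$-Lipschitz extension of $F$ to the whole space. It therefore has a subgradient $g=(g_1,\dots,g_n)$ at $a$ with $\|g\|_2\le\Delta$. Then

$$F(a)-F(b)\le\langle g,a-b\rangle\le\sum_j2\|g_j\|_2\,1\{a_j\ne b_j\},$$

so we may take $L=2\Delta$.

(b) Changing one coordinate at a time shows that the weights $c_j=\Delta\cdot1\{j\in N(i)\}$ satisfy (1) with $L=\Delta\sqrt d$.

(c) Identify profiles with subsets of $[n]$, and use Edmonds' greedy weights [13],

$$c_j(S)=F(S\cap[j])-F(S\cap[j-1]).$$

They lie in $[0,\Delta]$, vanish for $j\notin S$, and sum to $F(S)-F(\emptyset)\le M$. So $\sum_jc_j(S)^2\le\Delta M$. By monotonicity and submodularity, for any $T$,

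$$F(T)\ge F(S\cap T)\ge F(\emptyset)+\sum_{j\in S\cap T}c_j(S)=F(S)-\sum_{j\in S\setminus T}c_j(S).$$

This gives (1) with $L=\sqrt{\Delta M}$. $\square$

### 4.3 Necessity of the logarithm

**Proof of Theorem 5.** Fix $k\ge2$, and take $2k$ *base players* with actions $x_j\in\{\pm1\}$. There are $Q=2\binom{2k}{k}\le4^k$ pairs $(S,\sigma)$ in which $S$ is a set of $k$ base players and $\sigma\in\{\pm1\}$. For each pair, add $R=kQ$ *observers* with neighbor set $S$ and action set $\{0,\sigma\}$. Write $x(S)=\sum_{j\in S}x_j$. The payoffs are as follows.

- An observer earns $0$ by playing $0$. She earns $(\sigma x(S)-k/2)/(2\sqrt k)$ by playing $\sigma$, in which case we call her *active*.
- The neighbors of base player $j$ are the $D=RQ/2$ observers whose set contains $j$. If their actions sum to $y_j$, she earns $-x_jy_j/\sqrt D$.

The digraph is strongly connected, and every $U_{i,h}$ is affine with gradient of Euclidean norm at most $1$. Weights $1/\sqrt k$ on the neighbors of an observer, and $1/\sqrt D$ on those of a base player, show that the game is $1$-controlled.

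Suppose there is an $\epsilon$-PSNE with $\epsilon<\sqrt k/4$. An active observer earns at least $-\epsilon$, so she has $\sigma x(S)>0$. Some $k$ base players agree, so some pair has $\sigma x(S)=k$. The $R$ observers of this pair earn $\sqrt k/4>\epsilon$ when active, so all of them are active. Consequently,

$$\sum_{j=1}^{2k}x_jy_j=\sum_{\text{active observers}}\sigma x(S)\ge Rk.$$

Some base player thus has $x_jy_j\ge R/2$. She gains at least $R/\sqrt D=\sqrt{2k}>\epsilon$ by switching, a contradiction.

Finally, $n=2k+kQ^2\le32^k<e^{4k}$, so $\frac18\sqrt{\ln n}<\sqrt k/4$. $\square$
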